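# An Exact Tail Condition for the Augmented Lagrangian Method with a Random Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how heavy the sampling noise may be in ISAD, the Augmented Lagrangian method of Greenstein and Hallak for minimizing $h(x)+P(\mathbb E[M]x)$ from i.i.d. samples of $M$. We associate an explicit series with the sample sizes and the law of $R=\|M-\mathbb E[M]\|$. We then construct a single problem in $\mathbb R^{16}$, with $h$ linear and $P$ lower semicontinuous with a compact fractal domain. Under symmetric integrable rank-one noise for which the series diverges, ISAD with unit penalty stays bounded on this problem and almost surely has a non-critical accumulation point. Conversely, if the series converges, $\mathbb E[M]$ is invertible and the penalties are admissible, then bounded runs almost surely have only critical accumulation points, on every problem. For polynomially growing sample sizes, an $R\log\log R$ moment suffices and no moment condition of smaller order does. For geometric growth, integrability suffices.

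## 1 Introduction

### 1.1 Problem Formulation

Consider the composite model
$$\min_{x\in\mathbb R^n}\ F(x):=h(x)+P(\mathbb E[M]x),\tag{P}$$
in which $h$ is of class $C^2$, $P$ is proper and lower semicontinuous (l.s.c.), and the invertible matrix $\mathbb E[M]$ is known only through samples.

The *Iterative Sampling Alternating Directions* (ISAD) method of Greenstein and Hallak [6] performs, at iteration $t$, an Augmented Lagrangian (AL) update based on the mean of the first $\theta_t$ samples. Their main theorem states that the accumulation points of bounded runs are almost surely critical. It takes $\theta_t=t^{1+\epsilon}$ for sub-Gaussian samples and $\theta_t=t^{2+\epsilon}$ for samples of finite variance.

The sample mean converges as soon as $M$ is integrable. One might therefore expect the theorem to extend to all integrable $M$, perhaps with a larger power of $t$. We show that it does not, and we find the exact boundary.

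> **Outline of the counterexample (Section 5).**
> 1. **Forcing.** ISAD reduces to a proximal iteration pushed by the estimation error.
> 2. **Climbing.** Unusually large samples drive one coordinate back and forth. The constraint set acts as a ratchet and converts motion in either direction into an increase of the objective.
> 3. **Falling.** The iterates must repeatedly leave the ratchet for a slope, where they accumulate at a non-critical point.

### 1.2 Literature Review

**Augmented Lagrangian literature.** The descent estimate for nonconvex composite AL updates is due to Li and Pong [12], and adaptive penalties are developed in [3]. The extension to a sampled operator is [6], the work closest to ours. The deterministic estimates in our sufficiency proof follow [6, 12].

**Sample average literature.** Mairal et al. [13] analyze descent on running averages by a quasimartingale argument. Recently, Atenas et al. [2] proved stationarity of the accumulation points of a proximal subgradient method for arbitrary nondecreasing unbounded sample sizes. They assume square-integrable Lipschitz moduli. For methods with vanishing step sizes, $p$-th moment conditions with $p>1$, and sharpness examples based on rare shocks, are discussed in [9]. The boundary found here lies below every moment of order $p>1$.

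On the probabilistic side, Hechner and Heinkel [8] study normalized sums as quasimartingales. Li, Qi and Rosalsky [11] characterize the almost sure convergence of $\sum_k|S_k|/k^2$ for i.i.d. sums $S_k$. Their truncation at quantiles is close in spirit to ours. Their criterion also restricts the truncated means, which we do not need, and it involves no sampling regime. The source of our iterated logarithm resembles the entropy condition of Stein and Weiss [15] for adding weak-$L^1$ functions.

**Counterexample literature.** Whitney [16] constructed a function that is nonconstant on an arc of critical points. Ríos-Zertuche [14] combined a fractal arc of this kind with a return path, and obtained a subgradient sequence with non-critical accumulation points. Our example has the same overall architecture. In [14] the function is fitted to a prescribed deterministic trajectory. Here one function must respond to an i.i.d. input, for all laws and regimes beyond the boundary, and this is the purpose of the ratchet. Kong [10] gives a stochastic example of nonconvergence in which the accumulation points remain critical.

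### 1.3 Contribution

- **One counterexample for all tails and regimes.** A fixed instance of (P) defeats ISAD whenever the series (4) diverges and the noise is symmetric along a fixed rank-one matrix (Theorem 2).
- **A matching guarantee.** When the series converges, the conclusion of [6] holds with no assumption on the variance (Theorem 1). The condition is thus exact among conditions on the regime and the law of $\|M-\mathbb E[M]\|$.
- **The trade-off between tails and sampling.** All polynomial regimes have the same threshold, $L\log\log L$. Suitable faster regimes lower it, down to $L^1$ for geometric growth (Corollary 1).

The function $P$ in the example is not semialgebraic. Its proximal sets are nonempty, but we do not claim an efficient algorithm for computing them. Efficiency is part of the notion of prox-tractability in [6], although the convergence proofs there do not use it.

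### 1.4 Notation and Basic Definitions

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $\Delta a_t=a_{t+1}-a_t$ and call $\sum_t\|\Delta a_t\|$ the *variation* of the sequence. We abbreviate $\mathbb E[X1_E]$ to $\mathbb E[X;E]$. A point is *critical* if $0\in\partial F(x)$, where $\partial$ is the limiting subdifferential.

Besides textbook results in probability, we use the following two facts.

- **Burkholder's inequality** [5, Theorem 3.1]. A real martingale $(U_k)$ satisfies $\mathbb P\big(\sum_k(\Delta U_k)^2>\lambda^2\big)\le3\sup_k\mathbb E|U_k|/\lambda$.
- **The conditional Borel–Cantelli lemma** [7, Chapter 2]. If $Z_k\in[0,1]$ is adapted to $(\mathcal G_k)$, then $\sum_k Z_k=\infty$ almost surely on the event $\sum_k\mathbb E[Z_k\mid\mathcal G_{k-1}]=\infty$.

## 2 Mathematical Ingredients

### 2.1 The sampling model

**Assumption 1.** The function $h$ is $C^2$. The function $P$ is proper and l.s.c., and its proximal sets are nonempty. The samples $M^1,M^2,\dots$ are i.i.d. copies of an integrable $n\times n$ matrix $M$, and $\sigma:=\lambda_{\min}(\mathbb E[M]^T\mathbb E[M])>0$.

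A *sampling regime* is any deterministic, nondecreasing, unbounded sequence $\theta=(\theta_t)_{t\ge1}$ of positive integers. Put
$$\bar M^t=\frac1{\theta_t}\sum_{i\le\theta_t}M^i,\qquad \delta_t=\bar M^t-\mathbb E[M],\qquad R=\|M-\mathbb E[M]\|.$$
Let $\mathcal F_t$ be generated by the first $\theta_t$ samples. By the strong law, $\delta_t\to0$ almost surely.

### 2.2 The ISAD update

Let $\phi$ be a convex $C^2$ function with Bregman distance $D_\phi$, and set
$$\mathcal L_\beta(x,y,z;A)=h(x)+P(y)-\langle z,Ax-y\rangle+\tfrac\beta2\|Ax-y\|^2 .$$
Starting from $x_0,z_0$, ISAD iterates
$$\begin{aligned}
&y_{t+1}\in\operatorname*{argmin}_y\ \mathcal L_{\beta_t}(x_t,y,z_t;\bar M^{t+1}),\\
&\nabla g^{t+1}(x_{t+1})=0,\quad\text{where } g^{t+1}=\mathcal L_{\beta_t}(\cdot,y_{t+1},z_t;\bar M^{t+1})+D_\phi(\cdot,x_t),\\
&z_{t+1}=z_t-\beta_t(\bar M^{t+1}x_{t+1}-y_{t+1}).
\end{aligned}\tag{1}$$
The updates are assumed to exist and to be selected measurably, so that $(x_t,y_t,z_t)$ is $\mathcal F_t$-measurable. The last two lines give
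$$(\bar M^{t+1})^Tz_{t+1}=\nabla h(x_{t+1})+\nabla\phi(x_{t+1})-\nabla\phi(x_t).\tag{2}$$

Let $\mu$ and $\nu$ be the least constants such that $\|\Delta(\nabla h+\nabla\phi)(x_t)\|\le\mu\|\Delta x_t\|$ and $\|\Delta\nabla\phi(x_t)\|\le\nu\|\Delta x_t\|$ for all $t$. They are finite on bounded runs.

**Definition 1 (admissible penalties).** The penalties are *admissible* if, almost surely on the event that the iterates are bounded, there are $\beta,\rho>0$ such that for all large $t$
$$\beta_t=\beta,\qquad g^{t+1}(x_{t+1})-g^{t+1}(x_t)\le-\tfrac\rho2\|\Delta x_t\|^2,\qquad \rho>\frac{8(\mu^2+\nu^2)}{\beta\sigma}.\tag{3}$$

These are the requirements that [6] places on its adaptive penalty oracle.

### 2.3 The tail series

For integers $j\ge0$ and real $r>0$, define
$$m_j=\#\{t:2^j\le\theta_t<2^{j+1}\},\qquad q(r)=\mathbb E\min\{1,R^2/r^2\},\qquad b_j=\inf\{r>0:q(r)\le2^{-j}\}.$$
Thus $m_j$ counts the iterations performed while the sample size doubles, and $b_j$ is the typical fluctuation of a sum of $2^j$ samples. The sequence $b_j$ is nondecreasing, and it tends to infinity unless $R=0$ almost surely.

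**Definition 2 (tail series).**
$$\mathcal I(\theta,R)=\sum_{j\ge0}\mathbb E\Big[R\,\min\Big\{1,\frac{m_jR}{2^j}\Big\};\ b_j<R\le2^j\Big].\tag{4}$$

The series has a simple reading. A sample of size $R>b_j$ shifts the mean by about $\lambda=2^{-j}R$ for $m_j$ iterations. A force $\lambda$ acting on a coordinate confined to a bounded interval does work of order $\min\{\lambda,m_j\lambda^2\}$ in that time. The series adds up the expected work.

**Lemma 1.** If $R$ is integrable, then
$$\mathbb P(R>b_j)\le2^{-j},\qquad \mathbb E[R^2;R\le b_j]\le2^{-j}b_j^2,\qquad\sum_{j\ge0}2^{-j}b_j\le4\,\mathbb E R .$$

The proof is in Appendix A.

## 3 The Exact Condition

**Theorem 1 (sufficiency).** Suppose that Assumption 1 holds, the penalties are admissible, and $\mathcal I(\theta,R)<\infty$. Then, almost surely on the event that $(x_t,y_t,z_t)$ is bounded, every accumulation point of $(x_t)$ is critical for (P).

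**Theorem 2 (necessity).** There exist a linear function $h$ on $\mathbb R^{16}$, a proper l.s.c. function $P$ with compact domain, and a rank-one matrix $B$ with $\|B\|=1$, with the following property.

Let $\theta$ be any sampling regime, and let $\xi$ be any symmetric integrable real random variable with $\mathcal I(\theta,|\xi|)=\infty$. Run ISAD with $M=I+\xi B$, $\phi=0$ and $\beta_t\equiv1$, from any initial point. Then the penalties are admissible, and almost surely the iterates are bounded and $(x_t)$ has an accumulation point in $\operatorname{dom}F$ that is not critical.

In Theorem 2 we have $R=|\xi|$, which can have any integrable law on $[0,\infty)$. Hence, for a given regime and a given law of $R$, **the conclusion of Theorem 1 holds for all instances if and only if $\mathcal I(\theta,R)<\infty$.**

The next statement, proved in Appendix A, translates the criterion into moments.

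**Corollary 1.** Let $\omega_j=2+\min\{j,m_j\}$, and let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing.

1. If $\log\omega_j=O(\Phi(2^j))$ and $\Phi(r^2)=O(\Phi(r))$, then $\mathbb E[R\,\Phi(R)]<\infty$ implies $\mathcal I(\theta,R)<\infty$.
2. If $\Phi$ is unbounded and $\Phi(2^j)=O(\log\omega_j)$, then for every $\psi\ge0$ with $\psi=o(\Phi)$ at infinity there is an integrable $R$ with $\mathbb E[R\,\psi(R)]<\infty$ and $\mathcal I(\theta,R)=\infty$.

Since $\omega_j\le j+2$, the condition $\mathbb E[R\log\log(e^e+R)]<\infty$ suffices for every regime. For specific regimes the corollary gives the following table.

| Sampling regime $\theta_t$ | Order of $m_j$ | Sufficient moment of least order |
|---|---|---|
| $\lceil t^p\rceil$, $p>0$ | $2^{j/p}$ | $R\log\log R$ |
| $\lceil\exp(t^p)\rceil$, $0<p<1$ | $j^{1/p-1}$ | $R\log\log R$ |
| $\lceil\exp(t/\log(t+2))\rceil$ | $\log j$ | $R\log\log\log R$ |
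| $\lceil\varrho^t\rceil$, $\varrho>1$ | bounded | $R$ |

**Remark 1 (an explicit law).** Let $\mathbb P(R=2^i)=2^{-i}/(i\log^2 i)$ for $i\ge3$, with the remaining mass at $0$. This law is integrable, and by (12) below it has $\mathcal I(\theta,R)=\infty$ for every polynomial regime. In particular, no choice of $\epsilon$ in the regimes of [6] covers it.

## 4 The Sampling Error and the Proof of Sufficiency

The analysis in [6] rests on polynomial decay of $\delta_t$, which is unavailable here. We replace it by a decomposition, proved in Appendix B.

**Lemma 2.** If $\mathcal I(\theta,R)<\infty$, then $\delta_t=N_t+V_t+Q_t$, where $(N_t)$ is an $L^2$-bounded $(\mathcal F_t)$-martingale and, almost surely, $\sum_t\|\Delta V_t\|<\infty$ and $\sum_t\|Q_t\|^2<\infty$.

In particular, $\sum_t\|\Delta\delta_t\|^2<\infty$ almost surely.

*Proof of Theorem 1.* We work on the event that the iterates are bounded. The letter $C$ denotes finite random constants independent of the iteration. Choose $K\ge2$ such that, for $t\ge K-1$, (3) holds and $\lambda_{\min}((\bar M^t)^T\bar M^t)\ge3\sigma/4$. There are three milestones.

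**Milestone 1: approximate descent.** Subtracting consecutive instances of (2) gives
$$\|(\bar M^{t+1})^T\Delta z_t\|\le\mu\|\Delta x_t\|+\nu\|\Delta x_{t-1}\|+C\|\Delta\delta_t\|.$$
Hence, for $t\ge K$,
$$\|\Delta z_t\|^2\le\tfrac4\sigma\big(\mu^2\|\Delta x_t\|^2+\nu^2\|\Delta x_{t-1}\|^2\big)+C\|\Delta\delta_t\|^2.\tag{5}$$

Let $L_t=\mathcal L_\beta(x_t,y_t,z_t;\bar M^t)$. These values are finite, and they are bounded below because $P$ is l.s.c. and the iterates are bounded. Put $D_t=(z_{t-1}-2z_t)x_t^T$. Since $\beta(\bar M^tx_t-y_t)=z_{t-1}-z_t$, replacing $\bar M^t$ by $\bar M^{t+1}$ changes $L_t$ by
$$\langle D_t,\Delta\delta_t\rangle+\tfrac\beta2\|(\Delta\delta_t)x_t\|^2.$$
The $y$-update does not increase the AL. The $x$-update decreases it by at least $\frac\rho2\|\Delta x_t\|^2$, because $D_\phi\ge0$. The $z$-update increases it by $\|\Delta z_t\|^2/\beta$.

Write $S_T=\sum_{t=K}^T\|\Delta x_t\|^2$. Summing these changes and using (5), we obtain
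$$\Big(\frac\rho2-\frac{4(\mu^2+\nu^2)}{\beta\sigma}\Big)S_T\le C+\sum_{t=K}^T\langle D_t,\Delta\delta_t\rangle.\tag{6}$$
The coefficient on the left is positive by (3).

**Milestone 2: the error sum.** We treat the three parts of $\delta_t$ in turn.

The sequence $D_t$ is adapted. For each integer $l$, the partial sums of $\sum_t1_{\{\|D_t\|\le l\}}\langle D_t,\Delta N_t\rangle$ therefore form an $L^2$-bounded martingale. It follows that $\sum_t\langle D_t,\Delta N_t\rangle$ converges almost surely on our event.

The series $\sum_t\langle D_t,\Delta V_t\rangle$ converges absolutely.

For the last part, note that $\|\Delta D_t\|\le C(\|\Delta x_t\|+\|\Delta z_t\|+\|\Delta z_{t-1}\|)$. Summation by parts, the Cauchy–Schwarz inequality and (5) give
$$\sum_{t=K}^T\langle D_t,\Delta Q_t\rangle\le C+\sum_{t=K}^{T-1}\|\Delta D_t\|\,\|Q_{t+1}\|\le C\sqrt{1+S_T}.$$

Thus (6) yields $S_T\le C\sqrt{1+S_T}$, and $S_T$ is bounded. Hence $\Delta x_t\to0$, and $\Delta z_t\to0$ by (5).

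**Milestone 3: criticality.** Let $(x_t,z_t)\to(x^*,z^*)$ along a subsequence. By (1) and (2), along this subsequence $y_{t+1}\to y^*:=\mathbb E[M]x^*$, and $\nabla h(x^*)=\mathbb E[M]^Tz^*$. Passing to the limit in the $y$-update, with the lower semicontinuity of $P$, gives
$$P(y^*)+\langle z^*,y^*\rangle\le P(y)+\langle z^*,y\rangle+\tfrac\beta2\|y-y^*\|^2\qquad\text{for all }y.$$
So $F(x^*)$ is finite. Taking $y=\mathbb E[M]x$ shows that $F(x)\ge F(x^*)+o(\|x-x^*\|)$, and therefore $0\in\partial F(x^*)$. ∎

## 5 Counterexample Construction and Analysis

### 5.1 The instance

We need a curve along which a change $d$ of the parameter costs a squared distance of order $d$. Such snowflake embeddings are due to Assouad [1]. Appendix C verifies an explicit one.

**Lemma 3.** There is a map $\gamma:[0,1]\to\mathbb R^{12}$ with
$$2|s-s'|^{1/2}\le\|\gamma(s)-\gamma(s')\|\le96|s-s'|^{1/2}.$$

Fix the constants
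$$\Lambda=5000,\qquad\varepsilon=\tfrac1{40},\qquad\kappa=\varepsilon/\Lambda,\qquad c=\kappa/(3\Lambda).$$
By Lemma 3, the cost $d(s,s')=\frac12\|\gamma(s')-\gamma(s)\|^2+s'-s$ satisfies
$$|s'-s|\le d(s,s')\le\Lambda|s'-s|.\tag{7}$$

Let $W=\{0\}\cup\{\pm2^{-k}:k\ge0\}$, and define the compact set
$$\mathcal S=\big\{(w,u,s)\in W\times[-1,1]\times[0,1]:\ w=0\ \text{ or }\ s-cwu\in\kappa w^2\mathbb Z\big\}.$$
We call $w$ the *gear*, $u$ the *piston* and $s$ the *height*. In a gear $w\neq0$, the pair $(u,s)$ is confined to parallel tracks of slope $cw$. The gear will follow the sign and size of the force, so the piston climbs its track whichever way it is pushed.

In $\mathbb R^{15}$, define the *ratchet* and the *slope* by
$$\begin{aligned}
\mathcal R&=\{(w,u,\gamma(s),0):(w,u,s)\in\mathcal S\},\\
\mathcal C&=\{(w,u,(1-\tau)\gamma(0)+\tau\gamma(1),\tfrac12):\ w,u\in[-1,1],\ \tau\in[0,1]\}.
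\end{aligned}$$
Set
$$\Pi=\tfrac12w^2+s\ \text{ on }\mathcal R,\qquad\Pi=\tfrac12w^2+\tfrac14(1+\tau)\ \text{ on }\mathcal C,\qquad\Pi=+\infty\ \text{ elsewhere}.$$
This function is continuous on its compact domain.

Write points of $\mathbb R^{16}$ as $x=(x^0,x')\in\mathbb R\times\mathbb R^{15}$. Let $\mathbf e_0,\mathbf e_w,\mathbf e_u$ be the first three coordinate vectors, and put $v=(\mathbf e_w+\mathbf e_u)/\sqrt2$. The instance of Theorem 2 is
$$h(x)=x^0,\qquad P(y)=\begin{cases}\Pi(y'),&y^0=0,\\+\infty,&y^0\ne0,\end{cases}\qquad B=\mathbf e_0v^T.$$

### 5.2 One step on the ratchet

**Lemma 4.** Let $(w,u,s)\in\mathcal S$ and $|f|\le1-s$. Let $(w^+,u^+,s^+)$ minimize
$$\tfrac12\tilde w^2+\tfrac12(\tilde w-w-f)^2+\tfrac12(\tilde u-u-f)^2+d(s,\tilde s)\tag{8}$$
over $(\tilde w,\tilde u,\tilde s)\in\mathcal S$, and denote the increments by $\Delta w,\Delta u,\Delta s$. Then:

(a) $\Delta s\ge\frac c5(\Delta u)^2-(\Delta w)^2$.

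(b) If $|u+f|\le1$, then $f^2\le81\big((\Delta u)^2+(\Delta w)^2\big)$.

(c) Let $r=2^{-k}$ with $k\ge1$. If $w\le r$ and $w^+\ge2r$, then $f\ge1.9r$. If $w\ge2r$ and $w^+\le r$, then $f\le1.1r$. The same holds with $(w,w^+,f)$ replaced by $(-w,-w^+,-f)$.

*Proof.* Put $\hat w=(w+f)/2$, and let $\hat u$ be the projection of $u+f$ onto $[-1,1]$. The first two terms of (8) equal $(\tilde w-\hat w)^2$ plus a constant. Also,
$$(u^+-u-f)^2-(\hat u-u-f)^2\ge(u^+-\hat u)^2.$$
For every $\tilde w\in W$ there is a point $(\tilde w,\hat u,\tilde s)\in\mathcal S$ with $|\tilde s-s|\le\kappa\tilde w^2$. Comparing with this point and using (7) gives
$$(w^+-\hat w)^2+\tfrac12(u^+-\hat u)^2+|\Delta s|\le(\tilde w-\hat w)^2+\varepsilon\tilde w^2\qquad(\tilde w\in W).\tag{9}$$

A gear $\tilde w$ nearest to $\hat w$ satisfies $|\tilde w-\hat w|\le|\hat w|/3$ and $|\tilde w|\le4|\hat w|/3$. We use (9) with this gear, and then with $\tilde w=w^+$, to obtain
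$$|w^+-\hat w|\le\tfrac25|\hat w|,\qquad|u^+-\hat u|\le\tfrac14|w^+|,\qquad|\Delta s|\le\varepsilon(w^+)^2.\tag{10}$$
We prove (a) and (b) in three cases.

*Case $w^+\ne w$.* Distinct gears satisfy $\max\{|w|,|w^+|\}\le2|\Delta w|$. By (10),
$$|f|\le2|\hat w|+|w|\le\tfrac{10}3|w^+|+|w|\le9|\Delta w|,$$
which gives (b). Moreover, $|\Delta u|\le|f|+|w^+|/4\le10|\Delta w|$ and $\Delta s\ge-(\Delta w)^2/10$. These give (a), since $20c\le9/10$.

*Case $w^+=w=0$.* Here (10) forces $f=\Delta u=\Delta s=0$.

*Case $w^+=w\ne0$.* Now (10) gives $3/7\le f/w\le7/3$, and hence $|\Delta u|\le3|w|$. Since $w$ and $f$ have the same sign, $0\le cw(\hat u-u)\le|f|\le1-s$. Therefore $(w,\hat u,s+cw(\hat u-u))\in\mathcal S$. Comparison with this point yields $|\Delta s|\le\Lambda c|wf|\le\frac73\Lambda cw^2$. Thus
$$|\Delta s-cw\Delta u|\le(\tfrac73\Lambda+3)cw^2<\kappa w^2.$$
The number $\Delta s-cw\Delta u$ lies in $\kappa w^2\mathbb Z$, so it vanishes: the step stays on its track.

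Comparison with $(w,u,s)$ gives $f\Delta u\ge\frac12(\Delta u)^2$. Consequently
$$\Delta s=c\,\frac wf\,f\Delta u\ge\tfrac{3c}{14}(\Delta u)^2,$$
which proves (a). If $\hat u=u+f$, then $|\Delta u-f|\le|w|/4\le7|f|/12$, which proves (b).

It remains to prove (c). If $w\le r$ and $w^+\ge2r$, take $\tilde w=w^+/2$ in (9). This gives $\hat w\ge(3-\varepsilon)w^+/4$, so $f=2\hat w-w\ge(2-\varepsilon)r$.

If $w\ge2r$ and $w^+\le r$, take $\tilde w=2r$. This gives $(2r-w^+)(2\hat w-2r-w^+)\le4\varepsilon r^2$. Hence $2\hat w\le(3+4\varepsilon)r$ and $f\le1.1r$.

The reflected statements follow because (9) is invariant under a change of sign of the gears and of $\hat w$. ∎

### 5.3 Proof of Theorem 2

Write $M^i=I+\xi_iB$, and let $\bar\xi_t$ be the mean of $\xi_1,\dots,\xi_{\theta_t}$. We work on the almost sure event $\bar\xi_t\to0$. The proof has five milestones.

**Milestone 1: reduction to a forced proximal iteration.** Equation (2) reads $(\bar M^t)^Tz_t=\mathbf e_0$, so $z_t=\mathbf e_0-\bar\xi_tv$ for $t\ge1$. The $z$-update then gives, for $t\ge2$,
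$$\bar M^tx_t=y_t+(\bar\xi_t-\bar\xi_{t-1})v.$$
Since $\operatorname{dom}P$ is compact and $\bar M^t\to I$, the iterates are bounded and $x_t-y_t\to0$.

We have $\mu=\nu=0$, and $g^{t+1}$ is a convex quadratic whose Hessian tends to $I$. Thus (3) holds with $\rho=1/2$, and the penalties are admissible.

The matrices $\bar M^t$ leave the last fifteen coordinates unchanged. For $t\ge2$, the $y$-update therefore becomes
$$y'_{t+1}\in\operatorname*{argmin}_{y'}\Big\{\Pi(y')+\tfrac12\|y'-y'_t-f_t(\mathbf e_w+\mathbf e_u)\|^2\Big\},\qquad f_t=\frac{2\bar\xi_t-\bar\xi_{t-1}}{\sqrt2}\to0,\tag{11}$$
where $\mathbf e_w,\mathbf e_u$ are viewed in $\mathbb R^{15}$. Let $w_t,u_t$ be the first two coordinates of $y_t'$. When $y_t'\in\mathcal R$, let $s_t$ be its height.

**Milestone 2: the slope.** Let $y^*$ be an accumulation point of $(y'_t)$. By compactness and (11), it minimizes $\Pi+\frac12\|\cdot-y^-\|^2$ for some $y^-\in\mathcal R\cup\mathcal C$. Switching the last coordinate of $y^*$ between $0$ and $\frac12$ changes the quadratic term by at most $\frac18$. This excludes two kinds of points:

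- $y^*=(w,u,\gamma(1),0)$, where the switch lowers $\Pi$ by $\frac12$;
- $y^*=(0,u,\gamma(0),\frac12)$, where the switch lowers $\Pi$ by $\frac14$.

Near $\{0\}\times\mathcal C$, the function $F$ coincides with a convex function whose minimizers are exactly the points of the second kind. Hence, if $y'_t\in\mathcal C$ infinitely often, then $(x_t)$ has a non-critical accumulation point in $\operatorname{dom}F$.

It remains to show that the event
$$\mathcal E=\{y'_t\in\mathcal R\text{ for all large }t\}$$
is null. On $\mathcal E$, the first exclusion gives $\limsup s_t<1$. Restricted to $\mathcal R$, the objective in (11) is (8) up to a constant. So on $\mathcal E$, Lemma 4 applies to every step from some time $t_*$ on.

**Milestone 3: gear changes are square summable.** We claim that $\sum_t(\Delta w_t)^2<\infty$ almost surely on $\mathcal E$.

For every $T$, the reversed sequence $\bar\xi_T,\dots,\bar\xi_1$ is a martingale with $L^1$ norm at most $\mathbb E|\xi|$. Put $\eta_t=\bar\xi_t-\bar\xi_{t-1}$. Burkholder's inequality, with $T\to\infty$, gives $\sum_t\eta_t^2<\infty$ almost surely.

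For $r\in\{2^{-k}:k\ge1\}$, let $U(r)$ count the upcrossings of $[1.3r,1.7r]$ by $(\bar\xi_t/\sqrt2)$. Doob's upcrossing inequality for the reversed sequences gives $\mathbb EU(r)\le C/r$, with $C$ depending only on $\mathbb E|\xi|$. Hence $\sum_rr^2U(r)<\infty$ almost surely.

Let $\Gamma(r)$ count the steps $t\ge t_*$ in which the gear crosses the gap $(r,2r)$. Such crossings alternate in direction. By Lemma 4(c), a downward crossing at time $t$ and the next upward crossing, at time $t'$, satisfy $f_t\le1.1r$ and $f_{t'}\ge1.9r$. Recall that $f_t=(\bar\xi_t+\eta_t)/\sqrt2$. So either $\max\{|\eta_t|,|\eta_{t'}|\}>r/5$, or an upcrossing counted by $U(r)$ occurs in $[t,t']$. Therefore
$$\Gamma(r)\le2+2U(r)+2\,\#\{t:|\eta_t|>r/5\}.$$
Since $\sum_rr^21_{\{r<5|\eta_t|\}}\le34\eta_t^2$, we get $\sum_rr^2\Gamma(r)<\infty$. The same argument applies to the gaps $(-2r,-r)$.

A gear change with $\max\{|w_t|,|w_{t+1}|\}=2r$ crosses one of the two gaps of scale $r$, and it has $|\Delta w_t|\le4r$. This proves the claim.

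The height stays in $[0,1]$. Summing Lemma 4(a) now shows that, almost surely on $\mathcal E$,
$$\sum_te_t<\infty,\qquad\text{where }e_t:=(\Delta u_t)^2+(\Delta w_t)^2.\tag{$*$}$$

**Milestone 4: large samples are frequent.** This milestone does not condition on $\mathcal E$. Put $R=|\xi|$ and
$$a_j=\mathbb E\big[R\min\{1,m_jR2^{-j}\};\ 160b_j<R\le2^j\big].$$
The $j$-th term of (4) exceeds $a_j$ by at most $160\cdot2^{-j}b_j$, which is summable by Lemma 1. The indices with $m_j<14$ contribute at most $14\sum_j2^{-j}\mathbb E[R^2;R\le2^j]\le28\,\mathbb ER$. So there is a set $\mathcal J$ of indices of one parity, all with $m_j\ge14$ and $2^{j-1}\ge\theta_2$, such that $\sum_{j\in\mathcal J}a_j=\infty$.

Call a list of samples *$j$-quiet* if all its entries are at most $b_j$ in modulus and all its partial sums are at most $8b_j$ in modulus. A fixed list of at most $2^{j+1}$ samples is $j$-quiet with probability at least $1/32$. Indeed, by Lemma 1 the first requirement has probability at least $(1-2^{-j})^{2^{j+1}}\ge1/16$. The variables truncated at $b_j$ are centered by symmetry, so by Kolmogorov's inequality one of their partial sums exceeds $8b_j$ in modulus with probability at most $1/32$.

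In particular, the event $\mathcal B_j=\{|\xi_1+\dots+\xi_{2^{j-1}}|\le8b_j\}$ has probability at least $1/32$. We claim that
$$\sum_{j\in\mathcal J}a_j1_{\mathcal B_j}=\infty\quad\text{almost surely}.$$
The ratios of the partial sums of this series to those of $\sum_{\mathcal J} a_j$ lie in $[0,1]$ and have mean at least $1/32$. They cannot tend to zero almost surely, so the series diverges with positive probability. Divergence is invariant under finite permutations of the samples, and the Hewitt–Savage law gives the claim.

For $j\in\mathcal J$ and $2^{j-1}<k\le2^j$, let $t(k)=\min\{t:\theta_t\ge k\}$. The piston position $u_{t(k)-1}$ is a function of $\xi_1,\dots,\xi_{k-1}$. Let $\mathcal A_{j,k}$ be the event that

- $160b_j<|\xi_k|\le2^j$ and $\xi_ku_{t(k)-1}\le0$; and
- the list $(\xi_i:2^{j-1}<i\le2^{j+1},\ i\ne k)$ is $j$-quiet.

For fixed $j$ these events are disjoint. With $\lambda_k=2^{-j}|\xi_k|$, define
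$$Z_j=1_{\mathcal B_j}\sum_k1_{\mathcal A_{j,k}}\min\{\lambda_k,m_j\lambda_k^2\}\in[0,1].$$
Given $|\xi_k|$ and all other samples, the sign requirement holds with probability at least $1/2$, by symmetry. Hence
$$\mathbb E[Z_j\mid\xi_1,\dots,\xi_{2^{j-1}}]\ge1_{\mathcal B_j}\cdot2^{j-1}\cdot\tfrac1{32}\cdot\tfrac12\cdot2^{-j}a_j=\tfrac1{128}a_j1_{\mathcal B_j}.$$
The variable $Z_j$ depends only on the first $2^{j+1}$ samples, and the indices in $\mathcal J$ differ by at least two. The conditional Borel–Cantelli lemma therefore gives $\sum_{j\in\mathcal J}Z_j=\infty$ almost surely.

**Milestone 5: each large sample moves the piston.** Fix an outcome in $\mathcal E$ that satisfies $(*)$. For all large $t$ we have $|f_t|\le1/2$ and $|\Delta u_t|\le1/32$.

Take a large $j\in\mathcal J$ with $Z_j>0$. Let $k$ be the index for which $\mathcal A_{j,k}$ occurs, and write $\lambda=\lambda_k$. Assume $\xi_k>0$, so that $u_{t(k)-1}\le0$; the other sign is treated in the same way.

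The window $T_j=\{t:k\le\theta_t<2^{j+1}\}$ is an interval of at least $m_j$ iterations, starting at $t(k)$. On it,
$$|\theta_t\bar\xi_t-\xi_k|\le16b_j\le\xi_k/10.$$
Call $t\in T_j$ *regular* if $t>t(k)$ and $\theta_t\le\frac54\theta_{t-1}$. The sample size grows by a factor less than $4<(5/4)^7$ over the window, so at most seven of its elements are not regular. For regular $t$,
$$f_t\ge\frac{(2\cdot0.9-1.1\cdot\frac54)\,\xi_k}{\sqrt2\,\theta_t}\ge\frac\lambda7 .$$
If in addition $u_t\le1/2$, then Lemma 4(b) gives $\sqrt{e_t}\ge\lambda/63$. There are two possibilities.

If $u_t\le1/2$ throughout $T_j$, then
$$\sum_{t\in T_j}e_t\ge(m_j-7)\lambda^2/63^2\ge m_j\lambda^2/8000.$$

Otherwise, let $t_1$ be the first time in $T_j$ with $u_{t_1}>1/2$. The steps $t(k)-1,\dots,t_1-1$ move the piston by at least $1/2$. At most eight of them are not regular, and these account for at most $1/4$. Each regular one has $e_t\ge\sqrt{e_t}\,|\Delta u_t|\ge\lambda|\Delta u_t|/63$. Hence
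$$\sum_{t\in T_j}e_t\ge\lambda/252.$$

In both cases $\sum_{t\in T_j}e_t\ge Z_j/8000$.

**Conclusion from the milestones.** The windows $T_j$ for $j\in\mathcal J$ are disjoint. Milestones 4 and 5 therefore give $\sum_te_t=\infty$ almost surely on $\mathcal E$, which contradicts $(*)$ unless $\mathbb P(\mathcal E)=0$. Milestone 2 completes the proof. ∎

**Remark 2 (the doubling oracle).** The failure also occurs with the general penalty oracle of [6], started from $\beta_0=1$ with zero Lipschitz estimates and tolerance $\epsilon$. On our instance that oracle keeps $\beta_t=1$ as long as $\lambda_{\min}((\bar M^t)^T\bar M^t)^2>32\epsilon$. Since $(\bar M^t)^{-1}=I-\bar\xi_tB$, this holds whenever $32\epsilon(1+|\bar\xi_t|)^4<1$. Doob's maximal inequality gives $\mathbb P(\sup_t|\bar\xi_t|>L)\le\mathbb E|\xi|/L$. So the probability of a non-critical accumulation point tends to one as $\epsilon\to0$.

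**Remark 3 (proximal gradient steps).** The proof applies equally to (11) with $f_t=\bar\xi_t/\sqrt2$, on taking $\eta_t=0$ in Milestone 3. This is the unit-step proximal gradient method with running sample averages for $\min_{y'}\mathbb E[-\xi\langle v,y'\rangle]+\Pi(y')$. Integrable gradients are therefore insufficient for that iteration as well.

**Remark 4 (truncation removes the obstruction).** Replace $M^i$ in the average by $M^i1_{\{\|M^i\|\le\sqrt i\}}$, a truncated mean of the kind used in [4]. The means of these terms have finite variation and tend to $\mathbb E[M]$. The centered terms $Y_i$ satisfy $\mathbb E\|Y_i\|^2\le\sqrt i\,\mathbb E\|M\|$, so their partial sums have mean norm $O(i^{3/4})$. By identity (13) below, the error is an $L^2$-bounded martingale plus a sequence of finite variation. It therefore converges almost surely, and the limit is its $L^1$ limit, zero. With admissible penalties, the proof of Theorem 1 then applies for every integrable $M$ with invertible mean and every regime.

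## 6 Conclusion

Over the class of l.s.c. composite problems, the criticality guarantee for bounded runs of ISAD is governed by the single series (4). For polynomial regimes, finite variance can be weakened to an $R\log\log R$ moment and to no moment of smaller order. Our example relies on a fractal constraint set and on symmetric noise. It does not determine the exact condition for restricted classes of functions $P$, or for an individual asymmetric law of $M$.

## Appendix A. Proofs for the Tail Series

*Proof of Lemma 1.* For $r>b_j$ we have $q(r)\le2^{-j}$. Hence $\mathbb P(R>r)\le2^{-j}$ and $\mathbb E[R^2;R\le b_j]\le2^{-j}r^2$. Letting $r\downarrow b_j$ gives the first two claims.

If $r<b_j$, then $2^{-j}<q(r)$. Thus $\sum_j2^{-j}1_{\{r<b_j\}}\le2q(r)$. Integrating over $r$ and using $\int_0^\infty q=2\,\mathbb ER$ gives the third claim. ∎

*Proof of Corollary 1.* (1) Split the $j$-th term of (4) at $R=2^j\omega_j^{-2}$.

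Consider first the part $R\le2^j\omega_j^{-2}$. If $m_j\ge j$, it is at most $2^j\omega_j^{-2}\,\mathbb P(R>b_j)\le(j+2)^{-2}$. If $m_j<j$, then $m_j\le\omega_j\le(2^j/R)^{1/2}$. The integrand is then at most $R(2^{-j}R)^{1/2}1_{\{R\le2^j\}}$, whose sum over $j$ is at most $4R$.

The other parts sum to at most $\mathbb E\big[R\cdot\#\{j:R\le2^j<R\omega_j^2\}\big]$. Since $\omega_j\le j+2$, the count is bounded when $R$ is bounded. For large $R$, every counted $j$ satisfies $2^j\le R^2$, and hence $\log\omega_j=O(\Phi(R^2))=O(\Phi(R))$. So the count is $O(\Phi(R))$, and the expectation is finite.

(2) Let $(\alpha_i)_{i\ge3}$ be summable, with $0\le\alpha_i\le1/i$. Let $\mathbb P(R=2^i)=\alpha_i2^{-i}$, with the remaining mass at $0$. Then
$$q(2^l)=2^{-l}\sum_i\alpha_i2^{-|i-l|}\le C2^{-l}/l\qquad(l\ge1).$$
Choose $\eta>0$ such that $\log_2\omega_j\ge2\eta\Phi(2^j)$ for large $j$. Let $i$ be large and let $0\le j-i\le\eta\Phi(2^i)$. Then
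$$2^{j-i}\le\sqrt{\omega_j}\le m_j\qquad\text{and}\qquad2^{j-i}\le\sqrt{\omega_i}\le\sqrt{i+2}.$$
The second bound gives $q(2^{i-1})\le2^{-j}$, so $b_j<2^i\le2^j$. By the first bound, the atom $2^i$ then contributes $\alpha_i$ to the $j$-th term of (4). Hence, for some $i_0$,
$$\mathcal I(\theta,R)\ge\eta\sum_{i\ge i_0}\alpha_i\Phi(2^i).\tag{12}$$

Choose disjoint finite intervals $I_1,I_2,\ldots\subset\{3,4,\dots\}$ such that $\sum_{i\in I_k}\Phi(2^i)/i\ge1$, and $1+\psi(2^i)\le2^{-k}\Phi(2^i)$ on $I_k$. On $I_k$, choose $\alpha_i\in[0,1/i]$ with $\sum_{i\in I_k}\alpha_i\Phi(2^i)=1$. Set $\alpha_i=0$ elsewhere. Then $\mathbb E[R(1+\psi(R))]\le\sum_k2^{-k}<\infty$, while the right side of (12) is infinite. ∎

## Appendix B. Proof of the Error Decomposition

*Proof of Lemma 2.* Put $X_i=M^i-\mathbb E[M]$, $R_i=\|X_i\|$ and $j(i)=\lfloor\log_2i\rfloor$. At an iteration $t$ with $j(\theta_t)=j$, each sample $i\le\theta_t$ is of exactly one of three types:

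- *small*, if $R_i\le b_{j(i)}$;
- *absorbed*, if $b_{j(i)}<R_i\le b_j$;
- *large*, if $R_i>b_j$.

We treat their contributions to $\delta_t=\theta_t^{-1}\sum_{i\le\theta_t}X_i$ separately.

**Small samples.** Let $\hat X_i=X_i1_{\{R_i\le b_{j(i)}\}}$. The truncation levels are nondecreasing, so the sequence $\mathbb E\hat X_i$ has variation at most $\mathbb ER$. Passing to running averages does not increase variation. We place the running averages of $\mathbb E\hat X_i$ in $V$.

Let $Y_i=\hat X_i-\mathbb E\hat X_i$ and $H_k=Y_1+\dots+Y_k$. Then
$$\frac{H_k}k=\sum_{i\le k}\frac{Y_i}i-\sum_{i<k}\frac{H_i}{i(i+1)}.\tag{13}$$
By Lemma 1, $\mathbb E\|Y_l\|^2\le2^{-j}b_j^2$ whenever $l<2^{j+1}$. Hence $\mathbb E\|H_i\|\le\sqrt2\,b_{j(i)}$, and
$$\sum_i\frac{\mathbb E\|Y_i\|^2}{i^2}\le\sum_j(2^{-j}b_j)^2<\infty,\qquad\sum_i\frac{\mathbb E\|H_i\|}{i(i+1)}\le\sqrt2\sum_j2^{-j}b_j<\infty.$$
Set $N_t=\sum_{i\le\theta_t}Y_i/i$, and place the last term of (13), at $k=\theta_t$, in $V$.

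**Absorbed samples.** Let $J(r)=\min\{j:r\le b_j\}$. Sample $i$ can be absorbed only if $i<2^{J(R_i)}$. In that case its contribution of this type is $X_i\theta_t^{-1}1_{\{\theta_t\ge2^{J(R_i)}\}}$, whose variation in $t$ is at most $2R_i2^{-J(R_i)}$. The expected total variation is at most
$$\sum_i\mathbb E\big[2R\,2^{-J(R)};\ i<2^{J(R)}\big]\le2\,\mathbb ER.$$
We place these contributions in $V$.

**Large samples.** We have $\sum_j2^{j+1}\mathbb P(R>2^j)<\infty$. So, almost surely, only finitely many $j$ admit an index $i<2^{j+1}$ with $R_i>2^j$. Large samples with $R_i>2^j$ therefore affect finitely many iterations, and we place them in $Q$.

Split the remaining range $(b_j,2^j]$ into the set $I'_j$ of those $r$ with $m_jr\ge2^j$ and its complement $I''_j$.

If $R_i\in I_j'$, the sequence $t\mapsto X_i\theta_t^{-1}1_{\{j(\theta_t)=j,\ \theta_t\ge i\}}$ has variation at most $2^{1-j}R_i$. Summed over $i<2^{j+1}$ and over $j$, the expected variation is at most
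$$4\sum_j\mathbb E[R;R\in I_j']\le4\,\mathcal I(\theta,R).$$
These contributions also go to $V$.

Finally, let $G_j=\sum_{i<2^{j+1}}R_i1_{\{R_i\in I_j''\}}$. Independence, the Cauchy–Schwarz inequality and $\mathbb P(R>b_j)\le2^{-j}$ give
$$\mathbb EG_j^2\le2^{j+1}\mathbb E[R^2;R\in I_j'']+4^{j+1}\big(\mathbb E[R;R\in I''_j]\big)^2\le6\cdot2^j\,\mathbb E[R^2;R\in I''_j].$$
At each of the $m_j$ iterations with $j(\theta_t)=j$, the contribution of these samples has norm at most $2^{-j}G_j$. The expected sum of its squared norms is therefore at most
$$\sum_jm_j4^{-j}\,\mathbb EG_j^2\le6\,\mathcal I(\theta,R).$$
We place it in $Q$, which completes the decomposition. ∎

## Appendix C. The Curve

*Proof of Lemma 3.* Identify $\mathbb R^{12}$ with $\mathbb C^6$, and set
$$\gamma_l(s)=8\sum_{k\ge0,\ k\equiv l\ (\mathrm{mod}\ 6)}2^{-k/2}\exp(\mathrm i\,2^ks),\qquad l=0,\dots,5.$$
Let $d=|s-s'|\in(0,1]$, and choose $k_0\ge0$ with $1\le2^{k_0}d<2$. Without the factor $8$, the increment of the $k$-th term has modulus at most
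$$2^{-k/2}\min\{2,2^kd\}\le2\cdot2^{-k_0/2}\,2^{-|k-k_0|/2}.$$
Summing over all $k$ gives $\|\gamma(s)-\gamma(s')\|\le8\cdot12\cdot2^{-k_0/2}\le96\sqrt d$.

The increment of the term $k_0$ has modulus at least $2\sin(1/2)\,2^{-k_0/2}>0.95\cdot2^{-k_0/2}$. The other terms of the same component contribute at most $4\sum_{i\ge1}8^{-i}\,2^{-k_0/2}=\frac47\,2^{-k_0/2}$. Hence
$$\|\gamma(s)-\gamma(s')\|\ge8\big(0.95-\tfrac47\big)\sqrt{d/2}\ge2\sqrt d.\qquad∎$$
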